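# On the Complexity of Teaching Nonlinear Behavior Cloning Learners: One Finite Budget for Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations are needed to bring every consistent Behavior Cloning learner within $\varepsilon$ of the value of a target policy, for general policy classes and state spaces. With correct demonstrations the cost can be of order $1/\varepsilon$, even for a network with two hidden units. We show that the dependence on $\varepsilon$ disappears if a few demonstrations may be false.

Suppose the class has $O(n^d)$ error patterns on $n$ states, as do classes of VC dimension $d$ and standard neural networks with $d$ weights. Then every instance has a fixed finite set of correct demonstrations after which **at most $2d$ more, at most $d$ of them false, achieve any desired accuracy**. Both numbers are optimal, and the size of the fixed set must depend on the instance. For two actions we also classify all policy classes, including those of infinite VC dimension: either a finite budget suffices in every environment, or the optimal risk can decay arbitrarily slowly.

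## 1 Motivation

A Behavior Cloning (BC) learner fits a policy to demonstrated state and action pairs. A teacher who addresses many learners with one dataset cannot rely on the bias of any one of them, so every policy that fits the data has to be good.

Bharti, Wright, Singla and Zhu [3] solved the exact version of this problem for linear policies: the demonstrations must cover the extreme rays of a cone. In an infinite state space there may be infinitely many rays, and then no finite teaching set exists. They name nonlinear learners and limited teaching budgets as open directions.

The natural remedy is to tolerate a value loss of $\varepsilon$. Sampling gives datasets of size roughly $d/\varepsilon$ for a class of dimension $d$, and one expects to keep paying as $\varepsilon$ shrinks. We ask whether this is necessary:

*For which policy classes does one finite budget suffice to teach all consistent learners to every accuracy?*

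**Example 1 (Keep Driving).** *Each state is drawn uniformly from $[0,1]$, and the target policy always says* go. *A learner's policy says* stop *when $|s-a|<b$, a rule computed by two ReLU units. Any $m$ correct demonstrations leave a gap of length at least $1/(m+1)$, and some consistent learner stops throughout that gap.*

*Now demonstrate* go, stop, go *at the states $0,\varepsilon/2,\varepsilon$. The middle demonstration is false. It forces every consistent learner to place its only interval inside $[0,\varepsilon]$, so three demonstrations achieve error $\varepsilon$ for every $\varepsilon$.*

The false demonstration uses up the learner's spare capacity where it does little harm. This looks like a special feature of intervals. We show that it is a general phenomenon, which needs no convexity, smoothness or general position. Our contributions are as follows:

1. For every class with $O(n^d)$ error patterns, a fixed finite set of ordinary expert demonstrations, followed by $2d$ chosen ones, achieves any accuracy (Theorem 4). This covers neural networks with $d$ weights and any depth (Corollary 5).
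2. Neither the $2d$ additional demonstrations nor the $d$ false ones can be reduced (Theorem 6).
3. We characterize when correct demonstrations alone admit a finite budget. For two actions, we also characterize when any teacher does (Theorem 7).
4. We derive a version that is uniform over all environments, including finite ones (Corollary 8).

## 2 Problem Formulation

Let $\mathcal X$ be a domain of states, $\mathcal A$ an action set, and $\Pi=\{\pi_\theta:\theta\in\Theta\}$ a class of policies $\mathcal X\to\mathcal A$. We assume that these three spaces are standard Borel and that $(\theta,s)\mapsto\pi_\theta(s)$ is Borel. Policies defined by an argmax use a fixed tie-breaking rule. We fix a target $\pi^*\in\Pi$ and write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

An *environment* is a Markov Decision Process (MDP) with a Borel state space $\mathcal S\subseteq\mathcal X$, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and an initial distribution. Let $V^\pi$ be the value of $\pi$. Define the occupancy measure of the target and the error set of a policy by
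$$\nu(B)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi^*}(\text{the state at time }t\text{ is in }B),\qquad \mathrm{Err}(\pi)=\{s:\pi(s)\ne\pi^*(s)\}.$$
The *error* of $\pi$ is $\nu(\mathrm{Err}(\pi))$.

### 2.1 The Learner Family

The version space $\mathcal V(D)$ of a finite dataset $D\subseteq\mathcal S\times\mathcal A$ consists of the policies that agree with every pair in $D$. The dataset is *realizable* if $\mathcal V(D)\ne\emptyset$. On realizable data, a consistent learner returns a nonempty subset of $\mathcal V(D)$.

As in [3], the hardest such learner keeps the whole version space. The risk of the family is therefore
$$R(D)=\sup_{\pi\in\mathcal V(D)}|V^{\pi^*}-V^\pi|.$$
When $\pi^*$ is optimal in its class, this is the value risk of [3]. We control it through a standard bound [18].

**Lemma 1 (Error Controls Value).** *Every $\pi\in\Pi$ satisfies $|V^{\pi^*}-V^\pi|\le\nu(\mathrm{Err}(\pi))/(1-\gamma)^2$.*

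**Definition 1 (Growth Exponent).** *Let $d\ge1$ be an integer. A family of sets has growth exponent at most $d$ if, for some constant $K$, it has at most $Kn^d$ distinct intersections with any set of $n\ge1$ points.*

When we apply a property of set families to $(\Pi,\pi^*)$, we mean the family of error sets.

### 2.2 The Teacher

A demonstration $(s,a)$ is *correct* if $a=\pi^*(s)$ and *false* otherwise. The teacher may use any realizable dataset. With budget $m$, it faces the problem
$$(\textbf{Teach-}m)\qquad R_m=\inf\{R(D):D\text{ realizable},\ |D|\le m\}.$$
Let $R_m^{\rm true}$ be the same infimum over datasets with no false demonstration.

The equation $R_m=0$ says that $m$ demonstrations achieve every positive accuracy. The dataset may change with the accuracy, and the infimum need not be attained.

**Remark 1.** *The teacher and the learners share no code or convention. A learner only fits the data, and it cannot tell which demonstrations are false.*

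## 3 Teaching Algorithm and Analysis

We first describe two obstacles to a finite budget. We then reduce teaching to a question about subsets of $\mathbb N$ and show that there are no other obstacles. All proofs are in the appendix.

### 3.1 Two Obstacles to a Finite Budget

Call a nonempty set $F=\{i_1<\dots<i_k\}\subset\mathbb N$ *admissible* if $k\le i_1$. Fix a sequence of points $z_1,z_2,\dots$ and a word $b\in\{0,1\}^k$ with $b_1=1$. A set $C$ *spells $b$ on $F$* if
$$z_i\notin C\ \text{ for all }i<i_1,\qquad\text{and}\qquad z_{i_\ell}\in C\iff b_\ell=1\ \text{ for all }\ell\le k.$$

**Definition 2 (Star and Shattered Sequences).** *The sequence is a* star sequence *of a set family if, on every admissible set, some member spells $10\cdots0$. It is a* shattered sequence *if, on every admissible set, every word beginning with $1$ is spelled by some member.*

Every shattered sequence is a star sequence. Taking $F=\{i\}$ shows that the terms of either kind of sequence are distinct.

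Along a star sequence, a learner can make one mistake while avoiding a limited number of correct demonstrations. Along a shattered sequence, it can also absorb a limited number of prescribed mistakes and still make new ones.

### 3.2 Teaching as a Problem about Subsets of $\mathbb N$

Draw $s_1,s_2,\dots$ independently from $\nu$, for example by stopping rollouts of $\pi^*$ at geometric times. Let $\delta_n$ be the supremum of the errors of the policies that are correct on $s_1,\dots,s_n$.

**Lemma 2 (Sampling).** *If $(\Pi,\pi^*)$ has no shattered sequence, then $\delta_n\to0$ almost surely.*

It therefore suffices to force correctness on a long initial part of the sample, using a number of demonstrations that does not grow with its length. We record each policy by the indices of its mistakes:
$$\mathcal E=\big\{\{t:s_t\in\mathrm{Err}(\pi)\}:\pi\in\Pi\big\}.\tag{1}$$
This family contains $\emptyset$, because $\pi^*\in\Pi$.

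For any family $\mathcal E$ of subsets of $\mathbb N$, put $\mathcal E_j=\{E\in\mathcal E:E\cap[j]=\emptyset\}$. A *$(p,q)$-patch* is a pair $P=(P_0,P_1)$ of subsets of $\mathbb N$ with $|P_0|\le p$ and $|P_1|\le q$. Write
$$\mathcal E_j[P]=\{E\in\mathcal E_j:\ P_0\cap E=\emptyset,\ P_1\subseteq E\}.$$

**Definition 3 (Teachable Family).** *The family $\mathcal E$ is $(p,q)$-teachable if there is a $j\in\mathbb N$ such that, for every $n$, some $(p,q)$-patch $P$ satisfies*
$$\emptyset\ne\mathcal E_j[P]\subseteq\mathcal E_n.$$

The prefix length $j$ is chosen before $n$. The next lemma is the core of the paper.

**Lemma 3 (Patch Lemma).** *Let $\mathcal E$ be a family of subsets of $\mathbb N$ that contains $\emptyset$.*

1. *If $\mathcal E$ has growth exponent at most $d$, it is $(d,d)$-teachable.*
2. *If $\mathcal E$ has no shattered sequence, it is $(p,q)$-teachable for some $p,q$.*
3. *If $\mathcal E$ has no star sequence, it is $(p,0)$-teachable for some $p$.*

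The idea is to prescribe a pattern of mistakes very late in the sample and ask where a matching policy can make its first mistake. If only finitely many early positions remain possible, a fixed prefix excludes them all. If infinitely many remain possible, they supply a new mistake that can be prescribed independently of the old ones. With $O(n^d)$ patterns, this second alternative can occur at most $d$ times.

**Algorithm 1** Prefix and Patch (PAP)

---

**Input:** prefix length $j$, exponent $d$, and a sample $s_1,\dots,s_N$ with $N\ge j$.

1. For each $(d,d)$-patch $P$ inside $[N]$ with $\mathcal E_j[P]\neq\emptyset$, compute its *depth*: the largest $n\le N$ such that $\mathcal E_j[P]\subseteq\mathcal E_n$.
2. Choose a patch $P$ of maximum depth and a policy $\tilde\pi$ whose mistake indices form a member of $\mathcal E_j[P]$.
3. Teach $\{(s_t,\pi^*(s_t)):t\le j\}\cup\{(s_t,\tilde\pi(s_t)):t\in P_0\cup P_1\}$.

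---

### 3.3 Theoretical Results

**Theorem 4 (One Budget for Every Accuracy).** *Suppose $(\Pi,\pi^*)$ has growth exponent at most $d$. In every environment, almost surely, there is a finite $j_0$ with the following property. For every $j\ge j_0$ and every $\varepsilon>0$, PAP returns a realizable dataset of risk at most $\varepsilon$ once $N$ is large enough.*

*The dataset consists of at most $j$ correct demonstrations that do not depend on $\varepsilon$, and at most $2d$ others, of which at most $d$ are false. In particular, $R_m=0$ for some finite $m$.*

**Corollary 5 (Nonlinear Learners).** *Theorem 4 holds for every target in each of the following cases:*

1. *$\Pi$ has two actions and VC dimension at most $d$.*
2. *$\Pi$ has finitely many actions and Natarajan dimension at most $d$.*
3. *$\Pi$ is a fixed network on a Euclidean input space with $d$ real parameters, built from arithmetic operations, comparisons and exponentials. This includes ReLU, sigmoid and softmax units, and either discrete or real-valued actions.*

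The form of Theorem 4 cannot be improved.

**Theorem 6 (Optimality).** *For all $d\ge1$ and $n\ge2$, there are instances with two actions and the following properties.*

1. *The VC dimension is $d$. For every finite set $D_0$ of correct demonstrations, the risk is bounded away from zero over all realizable $D_0\cup D'$ with $|D'|\le2d-1$.*
2. *The VC dimension is $d$. For every $m$, the risk is bounded away from zero over all realizable datasets of size at most $m$ with fewer than $d$ false demonstrations.*
3. *The VC dimension is $1$, and $R_m\ge1/n$ for every $m<n$.*

Finite dimension is sufficient for a finite budget, but it is not necessary. The next theorem assumes no bound on dimension.

**Theorem 7 (Classification).** *Fix $(\Pi,\pi^*)$, and let $\rho(m)$ be any positive sequence tending to zero.*

1. *If there is no star sequence, every environment has a finite $m$ with $R_m^{\rm true}=0$.*
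2. *If there is no shattered sequence, every environment has a finite $m$ with $R_m=0$.*
3. *If there is a star sequence, some environment has $R_m^{\rm true}\ge\rho(m)/m$ for infinitely many $m$.*
4. *If there is a shattered sequence and $|\mathcal A|=2$, some environment has $R_m\ge\rho(m)$ for infinitely many $m$.*

*In the last two statements, $\pi^*$ is an optimal policy of the environment.*

For two actions there are thus exactly three regimes.

| Structure at the target | Correct demonstrations only | False demonstrations allowed |
|---|---|---|
| No star sequence | Finite budget | Finite budget |
| A star sequence, no shattered sequence | No rate $o(1/m)$ holds in all environments | Finite budget |
| A shattered sequence | Arbitrarily slow | Arbitrarily slow |

In particular, if some rate tending to zero bounds $R_m$ in all environments, even with environment-dependent constants, then $R_m$ is eventually zero in all environments.

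On a single finite state space, a finite budget exists trivially. The Patch Lemma nevertheless has a consequence that is uniform over all state spaces.

**Corollary 8 (Uniform Version).** *For every $d\ge 1$ and every function $g:\mathbb N\to(0,1]$, there is an integer $M(d,g)$ with the following property. For every class and target whose error sets have VC dimension at most $d$, and every environment, some $m\le M(d,g)$ satisfies*
$$R_m\le g(m)/(1-\gamma)^2.$$

The function $g$ may decay as fast as we like, for example $g(m)=2^{-2^m}$. Example 1 shows that the statement fails for correct demonstrations.

**Computational Complexity:** PAP makes at most $(N+1)^{2d+1}$ queries, each asking for a policy that is correct on some given states and wrong on others. Our guarantees concern the size of the dataset. We do not bound the sample size $N$ that the teacher must inspect.

## 4 Examples

We illustrate the regimes with two-action classes.

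### 4.1 Thresholds

For thresholds on a line, an error set is an interval with one end at the target threshold. No three states can each be the only mistake among the three. The terms $z_3,z_4,z_5$ of a star sequence would have that property, so there is no star sequence and correct demonstrations suffice.

### 4.2 A Network with a Spare Unit

Consider a one-hidden-layer ReLU network on $\mathbb R^2$ whose action is the sign of its output. Suppose the target leaves one hidden unit unused, and let $z_i=(\cos(1/i),\sin(1/i))$.

For $b<1$ close enough to $1$, the unit $\max(0,\langle z_i,s\rangle-b)$ is active at $z_i$ and at no other term of the sequence. A suitable output weight therefore changes the action at $z_i$ and at no other term, so this is a star sequence.

By Theorem 7, some environments admit no finite budget of correct demonstrations. By Corollary 5, every environment admits a finite budget once false ones are allowed.

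### 4.3 Classes of Infinite VC Dimension

Partition $\mathbb N$ into blocks of sizes $1,2,3,\dots$, and let the error sets be the subsets of single blocks. The VC dimension is infinite. In a shattered sequence, $z_2$ would share a block with every later term, which is impossible. Hence a finite budget always suffices.

If instead all finite subsets of $\mathbb N$ are error sets, then $1,2,3,\dots$ is a shattered sequence and teaching can be arbitrarily slow.

## 5 Related Work

Teaching all consistent learners goes back to Goldman and Kearns [8]. Our learner family and value risk follow Bharti et al. [3], whose infinite-state result assumes linear policies and finitely many extreme rays.

The closest earlier model is that of Kobayashi and Shinohara [13]. They minimize worst-case error under a budget, study classes of monomials, and show that examples inconsistent with the target can help. The idea that false examples are useful is theirs. Our results show that such examples remove the dependence on accuracy for every class of finite dimension.

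Several results give small teaching sets under further conditions. For correct examples, the star number of Hanneke and Yang [10] bounds the number needed to specify the labels of a finite sample, and our star sequences are an infinite variant of their stars. Kumar et al. study a random region of a hyperplane arrangement [14] and kernel perceptrons [15]. Sontag [22] identifies analytic real-valued systems with $r$ parameters from $2r+1$ experiments. Preference-based teaching [7] and sample compression [16] rely on a particular learner or decoder.

Every finite class of VC dimension $d$ contains some concept with a teaching set of size $O(d^2)$ [11]. Bays, Kaplan and Simon [2] prove an infinite analogue. That concept may be far from the target. Restricting first to the version space of an $\varepsilon$-net makes it close, but the dataset must then include the net, whose size grows as $\varepsilon$ shrinks.

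Letting constants depend on the instance is the viewpoint of universal learning [5]. From i.i.d. data, Hanneke and Xu [9] find four possible rates for empirical risk minimization: exponential, $1/m$, $(\log m)/m$, and arbitrarily slow. Theorem 7 gives a classification for data chosen by a teacher.

Our proofs borrow from three areas. Arrays with bounded alternation, and their relation to growth exponents, come from model theory [1, 21]. Admissible sets and the diagonal extraction in Lemma 9 come from Banach space theory [6, 19]. The transfinite construction is in the spirit of Shapirovskii's construction of independent families in compact spaces [20].

## 6 Limitations & Future Work

The prefix length is finite, but we give no estimate of it. Theorem 6 shows that dimension alone cannot provide one. It would be useful to bound it for specific architectures and state distributions, and to find patches efficiently.

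The last part of Theorem 7 is proved only for two actions. With a third action, a false demonstration can act as a signature that identifies a policy, so a shattered sequence need not prevent teaching. The exact boundary for more actions remains open.

Our upper bounds apply to stochastic policies if a demonstration reveals the whole action distribution, since such distributions can be treated as actions. They do not cover demonstrations that reveal only a sampled action. Finally, bounded rewards matter: false demonstrations would be unsuitable where a rare mistake has unbounded cost.

## References

[1] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Transactions of the AMS*, 2016.

[2] M. Bays, I. Kaplan, and P. Simon. Density of compressible types and some consequences. arXiv preprint, 2021.

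[3] S. Bharti, S. Wright, A. Singla, and X. Zhu. On the complexity of teaching a family of linear behavior cloning learners. *NeurIPS*, 2024.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[5] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[6] A. Brunel and L. Sucheston. On B-convex Banach spaces. *Mathematical Systems Theory*, 1974.

[7] Z. Gao, C. Ries, H. Simon, and S. Zilles. Preference-based teaching. *JMLR*, 2017.

[8] S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 1995.

[9] S. Hanneke and M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024.

[10] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[11] L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, 2017.

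[12] H. Johnson and M. Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete & Computational Geometry*, 2010.

[13] H. Kobayashi and A. Shinohara. Complexity of teaching by a restricted number of examples. *COLT*, 2009.

[14] A. Kumar, A. Singla, Y. Yue, and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

[15] A. Kumar, H. Zhang, A. Singla, and Y. Chen. The teaching dimension of kernel perceptron. *AISTATS*, 2021.

[16] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

[17] B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

[18] S. Ross and D. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[19] J. Schreier. Ein Gegenbeispiel zur Theorie der schwachen Konvergenz. *Studia Mathematica*, 1930.

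[20] B. Shapirovskii. Maps onto Tikhonov cubes. *Russian Mathematical Surveys*, 1980.

[21] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[22] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

[23] M. Talagrand. The Glivenko–Cantelli problem. *Annals of Probability*, 1987.

[24] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.

## 7 Appendix

### 7.1 Value and sampling

**Proof of Lemma 1.** Couple the trajectories of $\pi$ and $\pi^*$ until the first time $T$ at which the target's trajectory enters $\mathrm{Err}(\pi)$. Their discounted rewards differ by at most $\gamma^T/(1-\gamma)$. Moreover,
$$\mathbb E[\gamma^T]\le\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi^*}(\text{the state at time }t\text{ is in }\mathrm{Err}(\pi))=\frac{\nu(\mathrm{Err}(\pi))}{1-\gamma}.\qquad\square$$

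**Proof of Lemma 2.** We use the following theorem of Talagrand [23]. Let $\mathcal C$ be a family of measurable sets. For a measurable set $B$, let $Y_k(B)$ consist of the tuples in $B^{2k}$ for which some $C\in\mathcal C$ omits the first $k$ entries and contains the last $k$. Suppose that for every $B$ with $\nu(B)>0$, there is a $k$ such that $Y_k(B)$ has outer measure less than $\nu(B)^{2k}$. Then empirical measures converge to $\nu$ uniformly on $\mathcal C$, almost surely.

Applied to the error sets, this conclusion gives $\delta_n\to0$. It remains to check the hypothesis.

Suppose it fails for some $B$, which we may take to be Borel. Each $Y_k(B)$ is a projection of a Borel set, hence universally measurable. It therefore has full measure in $B^{2k}$.

Draw $z_1,z_2,\dots$ independently from $\nu(\cdot\mid B)$. Almost surely, for every two disjoint finite index sets of equal size, some policy is correct on the first and wrong on the second. Enlarging the smaller set removes the restriction to equal sizes. Every finite pattern of mistakes thus occurs, so $(z_i)$ is a shattered sequence. This is a contradiction. $\square$

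### 7.2 Templates

All ultrafilters on $\mathbb N$ below are nonprincipal. For such an ultrafilter $U$, write $\forall^Ut\,\varphi(t)$ for $\{t:\varphi(t)\}\in U$. Given $U_1,\dots,U_k$, call $Y\subseteq\mathbb N^k$ *large* if
$$\forall^{U_1}t_1\cdots\forall^{U_k}t_k\quad(t_1,\dots,t_k)\in Y.$$
The large sets form an ultrafilter $U_1\otimes\dots\otimes U_k$. Thus finite intersections of large sets are large and nonempty, and the complement of a set that is not large is large. For $k=0$, the only large set consists of the empty tuple.

**Lemma 9 (Diagonal Extraction).** *Suppose $Y_k\in U^{\otimes k}$ for every $k\ge1$. There are integers $u_1<u_2<\cdots$ such that $(u_{i_1},\dots,u_{i_k})\in Y_k$ whenever $k\le i_1<\dots<i_k$.*

*Proof.* Call a tuple of length $\ell\le k$ *$k$-extendable* if its completions to members of $Y_k$ form a set in $U^{\otimes(k-\ell)}$. The empty tuple is $k$-extendable, and for $\ell=k$ the condition means membership in $Y_k$. If $\ell<k$, the integers that can be appended to a $k$-extendable tuple while keeping it $k$-extendable form a set in $U$.

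Choose $u_i$, larger than all earlier terms, so that it can be appended in this way to every $k$-extendable tuple of earlier terms of length less than $k$, for every $k\le i$. This requires intersecting only finitely many sets in $U$. If $k\le i_1<\dots<i_k$, induction on $\ell$ shows that each $(u_{i_1},\dots,u_{i_\ell})$ is $k$-extendable. $\square$

Fix a family $\mathcal E$ containing $\emptyset$. A *template* is a finite string
$$\tau=(U_1,b_1)\cdots(U_k,b_k)$$
of ultrafilters paired with bits. A set $E$ *matches* $\tau$ at $t\in\mathbb N^k$ if $t_\ell\in E\iff b_\ell=1$ for all $\ell$. For $\mathcal G\subseteq\mathcal E$, write $\mathcal G\models\tau$ if
$$\forall^{U_1}t_1\cdots\forall^{U_k}t_k\quad\text{some }E\in\mathcal G\text{ matches }\tau\text{ at }t.$$
This relation is preserved when $\mathcal G$ is enlarged or letters are deleted from $\tau$.

Call $\tau$ *good* if $\mathcal E_j\models\tau$ for every $j$. The empty template is good, because $\emptyset\in\mathcal E_j$. Finally, put
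$$\mathcal E^y=\{E\in\mathcal E:E\ne\emptyset,\ \min E=y\},\qquad L(\tau)=\{y:\mathcal E^y\models\tau\}.$$
The set $L(\tau)$ lists the first mistakes that remain possible when $\tau$ is imposed.

**Lemma 10 (Teach or Extend).** *Let $\tau$ be a good template with $p$ zeros and $q$ ones.*

1. *If $L(\tau)$ is finite, then $\mathcal E$ is $(p,q)$-teachable.*
2. *For every $U$, the template $(U,0)\tau$ is good.*
3. *If $L(\tau)\in U$, the template $(U,1)\tau$ is good.*

*Proof.* (1) Choose $j$ with $L(\tau)\subseteq[j]$, and fix $n$. The tuples $t$ at which some member of $\mathcal E_j$ matches $\tau$ form a large set. For each $y$ with $j<y\le n$, we have $y\notin L(\tau)$, so the tuples at which no member of $\mathcal E^y$ matches also form a large set.

Choose $t$ in the intersection of these finitely many sets, and put $P_b=\{t_\ell:b_\ell=b\}$ for $b=0,1$. Then $\mathcal E_j[P]$ is nonempty. None of its members has a least element in $(j,n]$, so $\mathcal E_j[P]\subseteq\mathcal E_n$.

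(2) Fix $j$. For every $x$ we have $\mathcal E_{\max(j,x)}\models\tau$, and all members of this family lie in $\mathcal E_j$ and omit $x$.

(3) Fix $j$. The set $L(\tau)\setminus[j]$ belongs to $U$. For each $y$ in it we have $\mathcal E^y\models\tau$, and all members of $\mathcal E^y$ lie in $\mathcal E_j$ and contain $y$. $\square$

### 7.3 Proof of the Patch Lemma

**Proof of Lemma 3, part 1.** Suppose $\mathcal E$ is not $(d,d)$-teachable, and put $r=d+1$. We will find too many patterns.

*Building a template.* If a good template $\tau$ has at most $d$ zeros and at most $d$ ones, then $L(\tau)$ is infinite by Lemma 10(1). Some nonprincipal $U$ contains it, and Lemma 10(3) and (2) show that $(U,0)(U,1)\tau$ is good. Starting from the empty template and repeating this step $r$ times gives a good template
$$(U_1,0)(U_1,1)\cdots(U_r,0)(U_r,1).$$
Let $Y\subseteq\mathbb N^{2r}$ be the large set of tuples at which some member of $\mathcal E$ matches it.

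*Extracting rows.* Polynomial growth implies that there is an integer $v\ge1$ such that every $v+1$ points have a binary pattern that $\mathcal E$ does not realize. Fix $n\ge2$. We construct $n$-element sets $I_1,\dots,I_r$ with two properties:

- Every choice of pairs $x_i<y_i$ in $I_i$ gives a tuple $(x_1,y_1,\dots,x_r,y_r)\in Y$.
- For each $i$, there is a word of length $v+1$ that $\mathcal E$ realizes on no increasing tuple from $I_i$.

The pairs $(x,y)$ whose section of $Y$ is large form a set in $U_1^{\otimes2}$. By Lemma 9, there is an infinite set all of whose increasing pairs have this property. Color each of its $(v+1)$-subsets by a word that is not realized on it. Ramsey's theorem gives a monochromatic $n$-element subset, which we take as $I_1$.

Now intersect the sections of $Y$ over the finitely many increasing pairs in $I_1$. The intersection is large in the remaining coordinates. Repeating the construction on it yields $I_2,\dots,I_r$.

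*Counting patterns.* An *ascent* of $E$ in $I_i$ is a pair of consecutive elements $x<y$ of $I_i$ with $x\notin E$ and $y\in E$. Distinct ascents in a row are disjoint. If $E$ had $v+1$ ascents in one row, choosing one element from each would realize any word of length $v+1$. Hence every $E\in\mathcal E$ has at most $v$ ascents in each row.

There are $(n-1)^r$ ways to choose one consecutive pair from every row. For each choice, some $E$ has all the chosen pairs as ascents. A single pattern on $I_1\cup\dots\cup I_r$ serves at most $v^r$ choices. Therefore
$$\left(\frac{n-1}{v}\right)^{d+1}\le K(rn)^d.$$
Since $v$, $K$ and $r$ do not depend on $n$, this is false for large $n$. $\square$

**Proof of Lemma 3, parts 2 and 3.** We prove both contrapositives together.

- For part 2, assume that $\mathcal E$ is not $(p,q)$-teachable for any $p,q$, and put $\sigma(U)=(U,0)(U,1)$.
- For part 3, assume that $\mathcal E$ is not $(p,0)$-teachable for any $p$, and put $\sigma(U)=(U,0)$.

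In either case, Lemma 10(1) shows that $L(\tau)$ is infinite for every good concatenation $\tau$ of blocks of the form $\sigma(U)$.

*Finding a single ultrafilter.* Let $\kappa$ be a cardinal larger than the number of ultrafilters on $\mathbb N$. We choose ultrafilters $U_\alpha$, for $\alpha<\kappa$, by transfinite recursion. For a finite set of ordinals $J=\{\alpha_1>\dots>\alpha_r\}$, write
$$\tau_J=\sigma(U_{\alpha_1})\cdots\sigma(U_{\alpha_r}).$$
We require
$$L(\tau_J)\in U_\alpha\quad\text{for every finite set }J\text{ of ordinals below }\alpha.\tag{2}$$

Suppose (2) holds at every stage before $\alpha$. By Lemma 10(2), (3) and induction on $|J|$, each $\tau_J$ with $J$ below $\alpha$ is good. Each $L(\tau_J)$ is therefore infinite. Deleting letters shows that
$$L(\tau_{J\cup J'})\subseteq L(\tau_J)\cap L(\tau_{J'}).$$
These sets, together with the cofinite sets, thus have the finite intersection property. Any ultrafilter containing them all serves as $U_\alpha$.

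By the choice of $\kappa$, some ultrafilter $U$ occurs infinitely often. Applying (2) to $r+1$ of its occurrences gives
$$L(\sigma(U)^r)\in U\quad\text{for every }r\ge0,\tag{3}$$
where the power denotes repeated concatenation.

*Extracting the sequence.* Let $b$ be a word of length $k$. In part 2, allow any word beginning with $1$. In part 3, allow only $10\cdots0$. In both cases, $(U,b_2)\cdots(U,b_k)$ is obtained from $\sigma(U)^{k-1}$ by deleting letters. Hence (3) gives
$$\forall^Ut_1\cdots\forall^Ut_k\quad\exists E\in\mathcal E:\quad\min E=t_1\ \text{ and }\ (t_\ell\in E\iff b_\ell=1)\text{ for all }\ell.$$

Intersect these large sets over the finitely many allowed words of length $k$, and call the result $Y_k$. Let $(u_i)$ be the sequence from Lemma 9. On every admissible set $F$, each allowed word is realized by a set whose least element is $u_{\min F}$. This set omits all earlier terms, so it spells the word. Thus $(u_i)$ is a shattered sequence in part 2 and a star sequence in part 3. $\square$

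### 7.4 Upper bounds

We first translate patches into datasets. Let $\mathcal E$ be the family (1), and suppose $\emptyset\ne\mathcal E_j[P]\subseteq\mathcal E_n$. Form $D$ as in PAP, using a policy $\tilde\pi$ whose mistake indices form a member of $\mathcal E_j[P]$.

The dataset is realized by $\tilde\pi$. It has at most $j+|P_0|+|P_1|$ demonstrations, of which at most $|P_1|$ are false. Every policy consistent with it is correct at the indices in $[j]\cup P_0$ and wrong at those in $P_1$. Such a policy is therefore correct on $s_1,\dots,s_n$, and Lemma 1 gives
$$R(D)\le\delta_n/(1-\gamma)^2.\tag{4}$$

**Proof of Theorem 4.** A shattered sequence gives $2^{k-1}$ patterns on $k$ states for every $k$, so polynomial growth excludes one. By Lemma 2, $\delta_n\to0$ almost surely. Fix a sample with this property. The family (1) has growth exponent at most $d$, so Lemma 3(1) supplies a prefix length $j_0$.

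Given $j\ge j_0$ and $\varepsilon>0$, choose $n\ge j$ with $\delta_n\le(1-\gamma)^2\varepsilon$. Some $(d,d)$-patch satisfies
$$\emptyset\ne\mathcal E_{j_0}[P]\subseteq\mathcal E_n\subseteq\mathcal E_j,$$
and hence $\mathcal E_j[P]=\mathcal E_{j_0}[P]$. Once $[N]$ contains $n$ and all indices of $P$, PAP finds a patch of depth at least $n$. Inequality (4) completes the proof. $\square$

**Proof of Corollary 5.** In each case we check that the growth exponent is at most $d$.

In case 1, Sauer's lemma bounds the number of restrictions to $n$ states by $\sum_{i\le d}\binom ni$. In case 2, Natarajan's lemma [17] bounds it by $n^d|\mathcal A|^{2d}$. A restriction determines its error pattern.

In case 3, the error sets form a family definable in the real exponential field and indexed by $\mathbb R^d$. This structure is o-minimal [24]. In an o-minimal structure, a definable family with $d$ parameters has $O(n^d)$ distinct intersections with any $n$ points [1, 12]. $\square$

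**Proof of Theorem 7, parts 1 and 2.** In both cases there is no shattered sequence, so we may fix a sample with $\delta_n\to0$. A star or shattered sequence $(u_i)$ of the family (1) would give a sequence $(s_{u_i})$ of the same kind for $(\Pi,\pi^*)$.

By Lemma 3, the family (1) is therefore $(p,q)$-teachable with some prefix length $j$, and $q=0$ in part 1. Letting $n\to\infty$ in (4) proves the claim with $m=j+p+q$. $\square$

**Proof of Corollary 8.** The $\varepsilon$-net theorem [4] states that, for a family of VC dimension at most $d$ and any distribution, $O((d/\varepsilon)\log(2/\varepsilon))$ points suffice to meet every member of measure greater than $\varepsilon$. Concatenate such nets, repeating states where necessary. This gives integers $n_k$, depending only on $d$, such that every instance has a sequence of states with $\delta_{n_k}\le1/k$ for all $k$.

Suppose the corollary is false. For each $M$, choose an instance in which the inequality fails for all $m\le M$. Form the family $\mathcal E^{(M)}$ as in (1), using such a sequence of states.

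There are finitely many families of subsets of $[N]$. By a diagonal argument, we may pass to a subsequence along which, for each $N$, the restriction of $\mathcal E^{(M)}$ to $[N]$ is eventually a fixed family $\mathcal T_N$. Put
$$\mathcal E=\{E\subseteq\mathbb N:E\cap[N]\in\mathcal T_N\text{ for all }N\}.$$
Restriction maps $\mathcal T_{N+1}$ onto $\mathcal T_N$, so $\mathcal E$ restricts to exactly $\mathcal T_N$. It contains $\emptyset$ and has VC dimension at most $d$. By Sauer's lemma and Lemma 3(1), it is $(d,d)$-teachable with some prefix length $j$.

Put $m=j+2d$, choose $k$ with $1/k\le g(m)$, and choose a patch with $\emptyset\ne\mathcal E_j[P]\subseteq\mathcal E_{n_k}$. This condition involves only finitely many indices. It therefore holds for all sufficiently large $M$ in the subsequence. For those instances, (4) gives $R_m\le g(m)/(1-\gamma)^2$, a contradiction once $M\ge m$. $\square$

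### 7.5 Lower bounds

Given a distribution $\nu$ on a state space $\mathcal S$, consider the environment that draws every state independently from $\nu$ and pays $1$ for the target action and $0$ otherwise. The target is optimal, and its occupancy measure is $\nu$. A policy loses exactly $\nu(\mathrm{Err}(\pi))/(1-\gamma)$ in value. It therefore suffices to prove lower bounds on error.

**Proof of Theorem 6.** (1) Let $\nu$ be uniform on $\mathcal S=[d]\times([0,1]\setminus\{1/2\})$. For $\theta\in[0,1]^d$, let $\pi_\theta(i,x)=\mathbf 1[x\ge\theta_i]$. This class has VC dimension $d$. The target has $\theta_i=1/2$ for all $i$, so the error of $\pi_\theta$ is $\frac1d\sum_i|\theta_i-1/2|$.

Given $D_0$, choose $\eta\in(0,1/2)$ such that every parameter in $[1/2-\eta,1/2+\eta]^d$ is consistent with it. If $|D'|\le2d-1$, some coordinate $i$ receives at most one demonstration from $D'$, which at most restricts $\theta_i$ to a half-line.

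Take a parameter consistent with $D_0\cup D'$. Either $|\theta_i-1/2|\ge\eta$ already, or $\theta_i$ can be moved to one of $1/2\pm\eta$ without losing consistency. Some consistent policy thus has error at least $\eta/d$.

(2) Let $\mathcal S=[d]\times\mathbb N$ and $\nu(i,t)=2^{-t}/d$. Let the error sets be those with at most one state in each copy of $\mathbb N$. The VC dimension is $d$.

If a realizable dataset of size at most $m$ has fewer than $d$ false demonstrations, some copy contains none of them. One of the first $m+1$ states of that copy is not demonstrated, and a consistent policy can err there. Its error is at least $2^{-m-1}/d$.

(3) Let $\nu$ be uniform on $[n]$, and let the error sets be $\emptyset$ and the singletons. A false demonstration forces error $1/n$. Fewer than $n$ correct demonstrations leave a state where a consistent policy can err. $\square$

**Proof of Theorem 7, parts 3 and 4.** Let $(z_t)$ be the given sequence. For positive integers $m_1<m_2<\cdots$, define the index blocks
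$$B_i=\{t:4m_i\le t<6m_i\}.$$
Let $\mathcal S=\{z_t:t\in\bigcup_iB_i\}$, and give each state of block $i$ mass $2^{-i}/(2m_i)$. Choose the $m_i$ successively, each so large that:

- $B_i$ lies after all earlier blocks;
- $\rho(m_i)\le2^{-i-1}$;
- $\rho(m_i)$ is at most the mass of every state in an earlier block.

Fix $i$ and a realizable dataset $D$ with $|D|\le m_i$. Let $Z$ be the set of indices of its states.

For part 3, suppose all demonstrations are correct. Choose $t\in B_i\setminus Z$. The set $F=\{t\}\cup\{u\in Z:u>t\}$ is admissible, since $|F|\le m_i+1\le t$. A policy whose error set spells $10\cdots0$ on $F$ is consistent with $D$ and errs at $z_t$. Hence
$$R^{\rm true}_{m_i}\ge\frac{2^{-i-1}}{m_i}\ge\frac{\rho(m_i)}{m_i}.$$

For part 4, first suppose that $D$ has a false demonstration in a block before $B_i$. Every consistent policy errs at that state, so $R(D)\ge\rho(m_i)$.

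Otherwise, let $G$ consist of $B_i\setminus Z$ and the indices of the false demonstrations. This set is nonempty, and $\min G\ge4m_i$. The set
$$F=\{t\in B_i\cup Z:t\ge\min G\}$$
has least element $\min G$ and at most $3m_i$ elements, so it is admissible.

Since the sequence is shattered, some policy is correct at all indices below $\min G$ and, within $F$, errs exactly on $G$. It agrees with every correct demonstration. Because there are only two actions, it also agrees with every false one. It errs on at least half of block $i$, so
$$R(D)\ge2^{-i-1}\ge\rho(m_i).$$
Thus $R_{m_i}\ge\rho(m_i)$ for every $i$. $\square$
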